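# From smoothing to filtering under parametric uncertainty — The price of causality without excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear systems with $n$ unknown constant parameters whose state can be reconstructed without persistency of excitation (PE), but only by using future measurements. Such systems need not admit an exponentially stable causal estimator. Under a two-sided exponential detectability condition, we construct a causal estimator that has finite $\ell^p$ gain for every $p\in[1,\infty)$ and an asymptotic error proportional to the asymptotic noise level. It needs no PE, no bound on the parameters or the noise, and no smoothness. For systems with unconstrained additive process noise, the condition is also necessary, so a causal estimator with finite gain exists exactly when an offline smoother with finite gain does. We also determine the worst-case price of causality. If the noise is at most $\delta$ and the prior error at most $2^k\delta$, an estimator tuned to $\delta$ has error $O(\delta)$ at all but $O(nDk)$ time steps when the reconstruction looks $D$ steps ahead, and at all but $O(nk^2)$ time steps when the look-ahead is unbounded. Both orders are optimal. The general estimator has size exponential in $n$. We give a recursive version for Lipschitz systems with linear parameterization, bounded regressors and finite look-ahead.

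## I. Introduction

State estimators often have to work with unknown model parameters and with data that do not identify them. Muntwiler, Köhler and Zeilinger [1] showed that moving horizon estimation (MHE), regularized toward a fixed parameter prior, is then practically robustly stable. Their one assumption on the system is that some exponentially stable causal estimator exists. They motivate it with mechanical systems, whose velocity follows from two successive positions whatever the parameters are, and they note in a footnote that this reconstruction is not causal.

The distinction matters. A parameter that is excited for the first time changes the velocity before it changes any measurement. Every causal estimator is then at risk of an error, which can occur arbitrarily late. This raises the question studied here: *if the state can be recovered in hindsight without informative data, how well can it be recovered in real time?*

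*Related work.* For known parameters, robustly stable estimation is characterized by incremental input/output-to-state stability [2]. The extension to functions of the state in [3] underlies [1] and concerns causal estimators only. The MHE in [4] keeps the errors bounded without PE, but its convergence guarantee requires recurring excitation.

Adaptive observers achieve state convergence without PE under passivity-type matching conditions [5], [6]. These are close to the minimum-phase and relative-degree conditions of unknown-input observers [7]. Observer banks cover nonlinear parameterizations under PE [8]. Energy-gain results without PE are available for linear regression [9] and for finite sets of linear models [10]. To our knowledge, the existence of a finite-gain causal state estimator has not been characterized for general parameterizations.

In online regression, covers at several scales give horizon-free loss bounds for noise-free data [11], [12], [13]. There, feedback on the predicted quantity arrives after every round. In our problem the data are noisy and the state is never revealed. The time until an accurate substitute becomes available can also depend on the unknown parameter error.

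We use several known tools: weighted majority voting [14], interleaving to handle delay [15], the doubling trick, Lepskii's method [16], and the hole-filling iteration [17].

*Contribution.* A mechanical example shows that the assumption of [1] can fail and that the MHE of [1] can then repeat the same error indefinitely (Section III). We replace the assumption by detectability with a finite or infinite lag and prove the following (Section IV).

- For each tolerance, a causal estimator misses a fixed multiple of it at an explicitly bounded number of time steps (Theorem 1).
- A single causal estimator has finite $\ell^p$ gain for all $p\in[1,\infty)$ and no asymptotic offset (Theorem 2).
- With unconstrained additive process noise, such an estimator exists as soon as any smoother has finite gain for one $p$ (Theorem 3).
- The dependence of Theorem 1 on dimension, lag and tolerance has the optimal worst-case order (Theorem 4).

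Section V verifies the condition for mechanical systems. For detectable linear systems driven by a Lipschitz function of input, output and parameters, it shows that the usual matching conditions can be replaced by a rank condition on the unit circle.

*Notation.* The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, and those not smaller than $a$ by $\mathbb I_{\ge a}$. Norms are Euclidean, except that the parameter space may carry any norm. Balls are closed, and $\#$ denotes cardinality. A number $2^i$ with integer $i$ is called dyadic. We write $\lg a=\max\{0,\lceil\log_2a\rceil\}$, with $\lg0=0$. A maximum or supremum over the empty set is zero.

## II. Setup and Preliminaries

### A. Problem Formulation

As in [1], consider
$$x_{t+1}=f(x_t,u_t,w_t,\theta),\qquad y_t=h(x_t,u_t,w_t,\theta),\tag{1}$$
with state $x_t\in\mathbb X\subseteq\mathbb R^{n_{\rm x}}$, known input $u_t\in\mathbb U$, noise $w_t\in\mathbb W\subseteq\mathbb R^{n_{\rm w}}$, output $y_t\in\mathbb R^{n_{\rm y}}$, and constant parameter $\theta\in\Theta\subseteq\mathbb R^n$, $n\ge1$. A *solution* satisfies (1) and these constraints. The true solution is assumed to exist for all $t\ge0$. No regularity of $f$, $h$ or the sets is required.

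Let $d_t=(w_t,y_t)$. An estimator receives priors $\bar x_0\in\mathbb X$ and $\bar\theta_0\in\Theta$, the inputs, and data $\bar d_j=(\bar w_j,\bar y_j)\in\mathbb W\times\mathbb R^{n_{\rm y}}$. The usual choice is $\bar w_j=0$ and $\bar y_j=y_j$, but, following [1], we allow arbitrary data. The prior error and the noise level are
$$\beta=\max\{\|x_0-\bar x_0\|,\|\theta-\bar\theta_0\|\},\qquad \nu_j=\|d_j-\bar d_j\|.$$

**Definition 1** (Smoother and causal estimator). A *smoother* maps, for every $T$, the priors and $\{u_j,\bar d_j\}_{j<T}$ to estimates $\hat x_0,\dots,\hat x_T\in\mathbb R^{n_{\rm x}}$. It is a *causal estimator* if $\hat x_t$ does not depend on $T$ and uses only the priors and $\{u_j,\bar d_j\}_{j<t}$. The error is $e_t=\hat x_t-x_t$.

**Definition 2** (Finite gain). A smoother has *finite $\ell^p$ gain*, $p\in[1,\infty)$, if there is a $\gamma$ such that
$$\sum_{t=0}^T\|e_t\|^p\le\gamma^p\Big(\beta^p+\sum_{j=0}^{T-1}\nu_j^p\Big)\tag{2}$$
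for all $T$, all true solutions, and all priors and data.

The bound must hold for every input, so no excitation is available.

### B. Detectability with a Lag

For two solutions with the same input, $\Delta$ denotes their difference.

**Definition 3** (Detectability with lag $D$). Let $D\in\mathbb I_{\ge0}\cup\{\infty\}$. System (1) is *detectable with lag $D$* if there are $c\ge1$ and $\lambda\in(0,1)$ such that any two solutions on $\mathbb I_{[0,T]}$ with the same input satisfy
$$\|\Delta x_t\|\le c\max\Big\{\lambda^t\|\Delta x_0\|,\ \mu_{t|T}\|\Delta\theta\|,\ \max_{0\le j<T}\lambda^{|t-j|}\|\Delta d_j\|\Big\}\tag{3}$$
for all $t\in\mathbb I_{[0,T]}$. Here $\mu_{t|T}=\lambda^t$ if $T-t\ge D$, and $\mu_{t|T}=\max\{\lambda^t,\lambda^{T-t}\}$ otherwise.

The condition weakens as $D$ grows. For $D=0$, it is the exponential functional detectability of [3], which is equivalent to the assumption of [1], see [1, Prop. 1]. For finite $D\ge1$, the parameter may have an unobserved effect on the last $D$ states. For $D=\infty$, this effect only has to decay with the distance from the ends of the record.

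**Assumption 1.** System (1) is detectable with lag $D\in\mathbb I_{\ge1}\cup\{\infty\}$ and known constants $c,\lambda$.

Let $\tau$ be the smallest positive integer with $\lambda^\tau\le1/2$, and define
$$\sigma_t=\max\Big\{\lambda^t\beta,\ \sup_{j\ge0}\lambda^{|t-j|}\nu_j\Big\},\qquad N(\delta)=\#\{t\ge0:\sigma_t>\delta\}.$$

### C. Full Information Smoothing

For a parameter prior $\vartheta\in\mathbb R^n$ and $t\le T$, assign to each solution on $\mathbb I_{[0,T]}$ with the given input the cost
$$J=\max\Big\{\lambda^t\|\tilde x_0-\bar x_0\|,\ \mu_{t|T}\|\tilde\theta-\vartheta\|,\ \max_{0\le j<T}\lambda^{|t-j|}\|\tilde d_j-\bar d_j\|\Big\}.$$
Let $\hat x_{t|T}(\vartheta)$ be an accumulation point of the states $\tilde x_t$ along a minimizing sequence.

**Proposition 1.** Under Assumption 1, such a point exists, and
$$\|\hat x_{t|T}(\vartheta)-x_t\|\le2c\max\{\sigma_t,\ \mu_{t|T}\|\theta-\vartheta\|\}.\tag{4}$$

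*Proof.* Let $J_0$ be the cost of the true solution. By (3) and the triangle inequality, a solution with cost $J$ has $\|\tilde x_t-x_t\|\le c(J+J_0)$. Hence $\tilde x_t$ is bounded along a minimizing sequence, and every accumulation point lies within $2cJ_0$ of $x_t$. Finally, $J_0$ is at most the maximum in (4). ∎

## III. Motivating Example

Consider the following member of the mechanical class in [1, Sec. V-D], with position $r$, velocity $v$, $|u_t|\le1$, and no other constraints:
$$r_{t+1}=r_t+v_t+w^1_t,\qquad v_{t+1}=\theta u_t+w^2_t,\qquad y_t=r_t+w^3_t.\tag{5}$$
The state $x_t$ is a linear function of $d_t$ and $d_{t+1}$ that does not involve $\theta$. The system is therefore detectable with lag 2.

Let $w=\bar w=0$, $\bar y=y$, $x_0=\bar x_0=0$, $\bar\theta_0=0$ and $\theta=1$. Apply zero input until a unit pulse at time $s$. The data with $j\le s$ are those of the solution with $\theta=\bar\theta_0$. An estimator that is exponentially stable in the sense of [1] is exact on that solution, so it returns $\hat v_{s+1}=0$, whereas $v_{s+1}=1$. Since $s$ is arbitrary, no such estimator exists.

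Now apply the MHE of [1] with any horizon $M$ and diagonal positive definite weights, and repeat the pulse at intervals longer than $M$. One step after a pulse at time $s$, neither $\hat\theta$ nor $\hat w^2_s$ affects an output in the window. The minimizer thus has $\hat\theta=0$ and $\hat w^2_s=0$. The unit error recurs after every pulse, although there is no noise.

The first error is unavoidable. The next section bounds how many such errors an estimator has to accept.

## IV. Causal Estimation from Noncausal Detectability

### A. Estimator Formulation

Fix a tolerance $\delta>0$. For $k\in\mathbb I_{\ge0}$, let
$$D_k=\min\{D,\tau k\},\qquad\varphi(k)=nkD_k.\tag{6}$$
The estimator passes through stages $k=0,1,2,4,8,\dots$ and produces estimates $\xi^\delta_t$. Stage $k$ works under the guess $\|\theta-\bar\theta_0\|\le2^k\delta$.

*Stage 0* returns $\xi^\delta_t=\hat x_{t|t}(\bar\theta_0)$.

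*Stage $k\ge1$* uses a $\delta$-net $\mathcal N_k$ of the ball with center $\bar\theta_0$ and radius $2^k\delta$. By the usual volume bound, we can take $\#\mathcal N_k\le(1+2^{k+1})^n\le2^{3nk}$. Each $\vartheta\in\mathcal N_k$ proposes the ball $\mathcal B_t(\vartheta)$ with center $\hat x_{t|t}(\vartheta)$ and radius $4c\delta$. The stage keeps one vector of weights on $\mathcal N_k$ for each residue class of $t$ modulo $D_k$. All weights start at one. For time $t$, it uses the vector of that class as follows.

1. *Vote.* Choose $\xi^\delta_t$ to maximize the total weight of the balls that contain it.
2. *Update.* At time $t+D_k$, before the vote at that time, compute $s_t=\hat x_{t|t+D_k}(\bar\theta_0)$. If $\|\xi_t^\delta-s_t\|>8c\delta$, call $t$ a *mistake* and halve the weight of every $\vartheta$ with $s_t\notin\mathcal B_t(\vartheta)$.

*Change of stage.* If the guess is wrong, $s_t$ can itself be inaccurate. Past estimates are therefore rechecked as more data arrive. At each time $T$, every earlier time $t$ of the current stage with $T-t\ge D_k$ and
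$$\|\xi^\delta_t-\hat x_{t|T}(\bar\theta_0)\|>12c\delta\tag{7}$$
is *flagged*, and it stays flagged. The stage ends as soon as at least $b_k$ of its times are flagged, where $b_0=\varphi(1)$ and $b_k=16\varphi(k)$ for $k\ge1$. The next stage then produces $\xi^\delta_T$.

*Removing the tolerance.* Run this scheme for every dyadic $\delta$, and set
$$\mathcal C^\delta_t=\{\xi:\ \|\xi-\xi_t^{\delta'}\|\le14c\delta'\text{ for all dyadic }\delta'\ge\delta\}.\tag{8}$$
These sets are compact and nested, so the nonempty ones have a common point. The estimate $\hat x_t$ is such a point, or $\bar x_0$ if all the sets are empty. Both $\xi^\delta_t$ and $\hat x_t$ are causal.

### B. Theoretical Analysis

**Theorem 1** (Number of large errors). Let Assumption 1 hold, let $\delta>0$, and let $k^*=\lg(\|\theta-\bar\theta_0\|/\delta)$. Then
$$\#\{t\ge0:\|\xi^\delta_t-x_t\|>14c\delta\}\le20N(\delta)+66\,nk^*\min\{D,\tau k^*\}.\tag{9}$$

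The proof is given in Appendix A. If $\nu_j\le\delta$ for all $j$ and $\beta\le2^k\delta$, then $N(\delta)\le\tau k$. For fixed $\lambda$, the count over the whole infinite horizon is then $O(nDk)$ for finite $D$ and $O(nk^2)$ for $D=\infty$. The estimator does not need to know $k$.

**Theorem 2** (Finite gain without offset). Let Assumption 1 hold. Then the estimator defined by (8) satisfies, for all $p\in[1,\infty)$ and all $T$,
$$\sum_{t=0}^T\|e_t\|^p\le(56c)^p\Big[\frac{80}{1-\lambda}\Big(\beta^p+\sum_{j<T}\nu_j^p\Big)+792\,n\min\{D,\tau\}\|\theta-\bar\theta_0\|^p\Big].\tag{10}$$
Moreover,
$$\sup_t\|e_t\|\le56c\max\{\beta,\sup_j\nu_j\},\qquad\limsup_{t\to\infty}\|e_t\|\le56c\limsup_{j\to\infty}\nu_j.\tag{11}$$

*Proof.* Say that $t$ is *bad for $\delta$* if it is counted on the left of (9). Let $\delta_t$ be the supremum of the dyadic $\delta$ for which $t$ is bad. For every dyadic $\delta>\delta_t$, the set $\mathcal C_t^\delta$ contains $x_t$, and hence also $\hat x_t$. Its diameter is at most $28c\delta$, so
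$$\|e_t\|\le56c\,\delta_t.\tag{12}$$

To prove (10), we may set $\bar d_j=d_j$ for $j\ge T$, by causality. By (9), with sums over dyadic $\delta$,
$$\sum_t\delta_t^p\le20\sum_\delta\delta^pN(\delta)+66\sum_\delta\delta^p\varphi\big(\lg(\|\theta-\bar\theta_0\|/\delta)\big).$$
The first sum on the right equals
$$\sum_t\sum_{\delta<\sigma_t}\delta^p\le2\sum_t\sigma_t^p\le\frac4{1-\lambda}\Big(\beta^p+\sum_{j<T}\nu_j^p\Big).$$
In the second sum, each argument $k\ge1$ of $\varphi$ occurs at most once, and then $\delta<2^{1-k}\|\theta-\bar\theta_0\|$. Since $\varphi(k)\le k^2\varphi(1)$ and $\sum_{k\ge1}k^22^{1-k}=12$, this sum is at most $12\varphi(1)\|\theta-\bar\theta_0\|^p$. Together with (12), this gives (10).

For $\delta\ge\max\{\beta,\sup_j\nu_j\}$, the right side of (9) is zero, which gives the first part of (11). For the second part, suppose that $\nu_\infty=\limsup_j\nu_j$ is finite, and let $a>\nu_\infty$. Then $\nu$ is bounded and $\limsup_t\sigma_t\le\nu_\infty$. Only finitely many dyadic $\delta\ge a$ have any bad time, and each has finitely many. Thus $\delta_t\le a$ for all large $t$, and (12) completes the proof. ∎

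**Remark 1** (Dimension and rate). For given $c$ and $\lambda$, the number of parameters multiplies only the prior error in (10). It does not enter the noise gains. If $\delta$ is dyadic, $\nu_j\le\delta$ for all $j$, and $\beta\le2^k\delta$, summing (9) over the dyadic tolerances from $\delta$ upward shows that $\|e_t\|>28c\delta$ at no more than $k(20\tau k+66\varphi(k))$ times. We do not claim that this additional factor $k$ is necessary.

### C. Necessity and Sharpness

The converse concerns the following standard noise model.

**Assumption 2** (Unconstrained additive process noise). The noise splits as $w=(w^{\rm x},w')$ with $\mathbb W=\mathbb R^{n_{\rm x}}\times\mathbb W'$. The dynamics are $f=f_0(x,u,w',\theta)+w^{\rm x}$, and $h$ does not depend on $w^{\rm x}$.

**Theorem 3** (Smoothing and filtering are equivalent). Under Assumption 2, the following statements are equivalent.

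1. For some $p\in[1,\infty)$, there is a smoother with finite $\ell^p$ gain.
2. For some $p\in[1,\infty)$ and $\gamma\ge1$, and for every $T$, any two solutions on $\mathbb I_{[0,T]}$ with the same input satisfy
$$\sum_{t=0}^T\|\Delta x_t\|^p\le\gamma^p\Big(\|\Delta x_0\|^p+\|\Delta\theta\|^p+\sum_{j<T}\|\Delta d_j\|^p\Big).\tag{13}$$
3. The system is detectable with lag $\infty$.
4. One causal estimator has finite $\ell^p$ gain for every $p\in[1,\infty)$ and satisfies (11) for some $c$.

The proof is given in Appendix B. Example (5) shows that the equivalence would be false if statement 4 demanded exponential stability.

**Theorem 4** (Lower bounds). Let $\Theta=[-1,1]^n$ carry the maximum norm. For each $D\in\mathbb I_{\ge1}\cup\{\infty\}$, there is a system with the following properties. It satisfies Assumptions 1 and 2, with $c$ independent of $n$ and $\tau\le3$. For every causal estimator and every $m\in\mathbb I_{\ge1}$, it has a solution with $x_0=\bar x_0$, $\bar\theta_0=0$, $\bar w=0$ and $\bar y=y$ on which:

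- (a) if $D<\infty$, then $\nu\equiv0$, and $\|e_t\|\ge2^{-m}$ at no fewer than $nDm/2$ times;
- (b) if $D=\infty$, then $\nu_j\le4^{-m}$ for all $j$, and $\|e_t\|\ge2^{-3m/2}$ at no fewer than $nm^2/4$ times.

The proof is given in Appendix C. Take $\delta=2^{-m}/(15c)$ in (a) and $\delta=4^{-m}$ in (b). For large $m$, these errors exceed $14c\delta$, and their number is within a universal factor of the right side of (9). In particular, the system in (b) is not detectable with any finite lag.

### D. Motivating Example Revisited

Theorem 2 applies to (5) with $D=2$ and $\Theta=\mathbb R$. Without noise, $\sum_t\|e_t\|$ is at most a constant times $\beta$ for every input. The unit errors of Section III therefore occur a bounded number of times, however the pulses are spaced. With noise, (11) rules out recurring bursts above a fixed multiple of the noise level.

## V. Discussion

### A. Mechanical Systems

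After absorbing the sampling time, the class in [1, Sec. V-D] reads
$$r_{t+1}=r_t+S(r_t)v_t+w^1_t,\qquad v_{t+1}=v_t+F(r_t,v_t,u_t,\theta)+w_t^2,\qquad y_t=r_t+w^3_t.\tag{14}$$

**Proposition 2.** Let $S$ be Lipschitz, with $S$ and $S^{-1}$ bounded. Let $v$ be bounded on $\mathbb X$, and let $F$ be Lipschitz on $\mathbb X\times\Theta$, uniformly in $u$. Then (14) is detectable with lag 2.

*Proof.* For two solutions, $\Delta r_t=\Delta y_t-\Delta w_t^3$ and
$$S(r_t)\Delta v_t=\Delta r_{t+1}-\Delta r_t-\Delta w_t^1-(S(r_t)-S(\tilde r_t))\tilde v_t.$$
For $t\le T-2$, this bounds $\|\Delta x_t\|$ by a constant times $\|\Delta d_t\|+\|\Delta d_{t+1}\|$. Every remaining state is reached from time $\max\{T-2,0\}$ in at most two steps of a Lipschitz map, and for these states $\mu_{t|T}\ge\lambda$. Hence (3) holds with $\lambda=1/2$. ∎

This includes the car model of [1] with bounded tire parameters and with velocities in a compact box on which the longitudinal speed is positive.

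### B. Adaptive Observers and Invariant Zeros

Consider the unconstrained system
$$x_{t+1}=Ax_t+Bg(Cx_t,u_t,\theta)+w^{\rm x}_t,\qquad y_t=Cx_t+w^{\rm y}_t.\tag{15}$$
Here $(A,C)$ is detectable, $B$ has full column rank, and $g$ is Lipschitz in its first and last arguments, uniformly in $u\in\mathbb U$. Let
$$\Pi(z)=\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}.$$

**Corollary 1.** If $\Pi(z)$ has full column rank for all $|z|=1$, then the statements of Theorem 3 hold for every such $g$. Otherwise they fail for $g=\theta u$ with $\theta\in\mathbb R$ and $\|u\|\le1$.

*Proof.* Extend $\Delta x_0,\dots,\Delta x_T$ and $\Delta g_0,\dots,\Delta g_{T-1}$ by zero to all integer times. Then $\Delta x_{t+1}-A\Delta x_t-B\Delta g_t$ equals $\Delta x_0$ at $t=-1$, $\Delta w^{\rm x}_t$ for $0\le t<T$, and $-A\Delta x_T$ at $t=T$. It vanishes elsewhere. Also, $C\Delta x_t=\Delta y_t-\Delta w^{\rm y}_t$ for $0\le t<T$.

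The smallest singular value of $\Pi$ has a positive minimum on the unit circle. Parseval's identity therefore gives a constant $K$ with
$$\sum_{t=0}^T\|\Delta x_t\|^2\le K\Big(\|\Delta x_0\|^2+\|\Delta x_T\|^2+\sum_{j<T}\|\Delta d_j\|^2\Big).$$
Choose $L$ such that $A+LC$ is Schur. For $0\le t<T$, the norm of $\Delta x_{t+1}-(A+LC)\Delta x_t$ is at most a constant times $\|\Delta\theta\|+\|\Delta d_t\|$. Hence $\|\Delta x_T\|$ is at most a constant times $\|\Delta x_0\|+\|\Delta\theta\|+\max_j\|\Delta d_j\|$. This proves (13) with $p=2$.

Conversely, let $(a,b)\ne0$ lie in the kernel of $\Pi(z)$ for some $|z|=1$. Then $a\neq0$, since $B$ has full column rank. Scale the vector so that $\operatorname{Re}a\ne0$ and $\|b\|\le1$. For $u_t=\operatorname{Re}(z^tb)$, there are two noise-free solutions with zero output: $x_t=\operatorname{Re}(z^ta)$ with $\theta=1$, and $\tilde x_t=0$ with $\tilde\theta=0$. Their difference does not tend to zero, which contradicts (13). ∎

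An unknown-input observer needs the rank condition on all of $|z|\ge1$, together with a relative-degree condition [7]. The weaker condition on $|z|=1$ is familiar from noncausal system inversion [18]. By Corollary 1, it suffices for causal estimation with finite gain when the unknown signal depends on finitely many constant parameters.

### C. Recursive Implementation for Linear Parameterizations

The estimator of Section IV solves problems of growing horizon on nets whose size is exponential in $n$. Under additional structure, each $\xi^\delta$ can instead be computed by one least-squares filter with a dead zone and forgetting, similar to that of [19].

Let $f=f_0(x,u)+G(x,u)\theta+Ew$ with $\|G\|\le\bar g$ for some $\bar g>0$. Let $f$ be Lipschitz in $x\in\mathbb R^{n_{\rm x}}$ with constant $L_f$, uniformly in $u\in\mathbb U$ and $\theta\in\Theta$. Let $\Theta$ be closed and convex, with the Euclidean norm. Suppose that, for some finite $D\ge1$, an estimate $s_t$ with $\|s_t-x_t\|\le K\sigma_t$ is available at time $t+D$. Under the conditions of Proposition 2, finite differences provide such an estimate with $D=2$.

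Set $\alpha=1/(n+1)$ and $\varepsilon=K_0\delta$, where $K_0=\max\{\bar g,\ K/\lambda+L_fK+\|E\|\}$. Start with $\vartheta=\bar\theta_0$ and $P=\bar g^2I$. At time $j+D+1$, consider the residual
$$\varrho_j(\theta')=s_{j+1}-f(s_j,u_j,\bar w_j,\theta').$$
If $\|\varrho_j(\vartheta)\|>(1+4\sqrt{n+1})\varepsilon$, then, with $G_j=G(s_j,u_j)$, update
$$\vartheta^+=\arg\min_{\theta'\in\Theta}\big\{(1-\alpha)\|\theta'-\vartheta\|_P^2+\alpha\|\varrho_j(\theta')\|^2\big\},\qquad P^+=(1-\alpha)P+\alpha G_j^\top G_j.\tag{16}$$
Here $\|a\|_P^2=a^\top Pa$. After the update at time $t$, if any, obtain $\xi^\delta_t$ by simulating the model with $\bar w$ and the current $\vartheta$. The simulation starts from $s_{t-D}$, or from $\bar x_0$ if $t<D$.

**Proposition 3.** Under the conditions of this subsection, there is a $K_1$, depending only on $K,L_f,\|E\|,\bar g,\lambda,D$, such that
$$\#\{t:\|\xi^\delta_t-x_t\|>K_1\sqrt n\,\delta\}\le K_1n\sum_t\lg(\sigma_t/\delta).\tag{17}$$
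With $14c$ replaced by $K_1\sqrt n$, rule (8) yields a causal estimator that has finite $\ell^p$ gain for all $p\in[1,\infty)$ and satisfies (11) with $56c$ replaced by $4K_1\sqrt n$.

The proof is given in Appendix D. Filters with $\delta\ge\sup_t\sigma_t$ never update and hence coincide. If tolerances below a dyadic $\delta_{\min}$ are dropped, the bounds remain valid for all errors above $2K_1\sqrt n\,\delta_{\min}$. At most $1+\lg(\sup_t\sigma_t/\delta_{\min})$ distinct filters are then needed.

## VI. Conclusion

A state that can be reconstructed only in hindsight need not admit an exponentially stable causal estimator. Under two-sided exponential detectability, it still admits a causal estimator with finite gain and no offset, without any excitation. In the worst case, $k$ bits of accuracy cost of order $nDk$ inaccurate time steps for lag $D$, and of order $nk^2$ for infinite lag. With unconstrained additive process noise, the condition is necessary even for offline smoothing with finite gain.

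Two questions remain open. The first is whether smoothing and filtering with finite $\ell^p$ gain are equivalent for other noise models. The second is which nonlinear parameterizations allow an efficient implementation.

## Appendix

### A. Proof of Theorem 1

We may assume $N(\delta)<\infty$. Call $t$ *quiet* if $\sigma_t\le\delta$, and *bad* if $\|\xi^\delta_t-x_t\|>14c\delta$. Let $L_k$ be the number of times in stage $k$ that are not quiet, so that $\sum_kL_k=N(\delta)$.

For quiet $t$, Proposition 1 gives
$$\|\hat x_{t|t}(\vartheta)-x_t\|\le2c\delta\quad\text{if }\|\theta-\vartheta\|\le\delta,\tag{18}$$
$$\|\hat x_{t|T}(\bar\theta_0)-x_t\|\le2c\delta\quad\text{if }T-t\ge D_{k^*}.\tag{19}$$
For (19), note first that $\lambda^t\|\theta-\bar\theta_0\|\le\sigma_t$. If $T-t<D$, then $T-t\ge\tau k^*$, so also $\lambda^{T-t}\|\theta-\bar\theta_0\|\le\delta$.

We will use that $\varphi$ is nondecreasing and that $2\varphi(k)\le\varphi(2k)\le4\varphi(k)$.

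*Stages with $k<k^*$.* By (19), a bad quiet time $t$ satisfies (7) at $T=t+D_{k^*}$. Since $D_{k^*}\ge\max\{1,D_k\}$, it is flagged by then, unless the stage has already ended. At every time that belongs to the stage, fewer than $b_k$ times are flagged. Hence the stage has at most $b_k$ bad quiet times, apart from its last $D_{k^*}$ times if it ends. It therefore has at most $L_k+b_k+D_{k^*}$ bad times.

There are at most $k^*$ such stages. Their budgets $b_k$ sum to at most $33\varphi(k^*)$, and $k^*D_{k^*}\le\varphi(k^*)$. Together they have at most
$$\sum_{k<k^*}L_k+34\varphi(k^*)\tag{20}$$
bad times.

*One stage with $k\ge\max\{k^*,1\}$.* Some $\vartheta^*\in\mathcal N_k$ is within $\delta$ of $\theta$. By (18) and (19), $s_t\in\mathcal B_t(\vartheta^*)$ at every quiet time.

Fix a residue class. For the analysis, carry out its last update even if the stage has ended by then. At a mistake, no ball contains both $\xi_t^\delta$ and $s_t$. By the choice of $\xi^\delta_t$, the balls containing $s_t$ then carry at most half of the total weight. The update thus multiplies the total weight by at most $3/4$.

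If the class has $L$ times that are not quiet, the weight of $\vartheta^*$ stays at least $2^{-L}$. After $M$ mistakes, it follows that
$$2^{-L}\le(3/4)^M2^{3nk},\qquad\text{so}\qquad M\le\tfrac52(L+3nk).$$
Summing over the $D_k$ classes, the stage has at most $3L_k+8\varphi(k)$ mistakes.

A quiet time that is not a mistake has $\|\xi^\delta_t-x_t\|\le10c\delta$. It is not bad, and by (19) it is never flagged. The numbers of bad times and of flagged times are therefore each at most
$$4L_k+8\varphi(k).\tag{21}$$
If the stage ends, then $16\varphi(k)\le4L_k+8\varphi(k)$. Its successor thus satisfies $\varphi(2k)\le4\varphi(k)\le2L_k$.

*Stage 0 when $k^*=0$.* By (18) and (19), quiet times are neither bad nor flagged. So (21) holds here too. If the stage ends, its successor satisfies $\varphi(1)=b_0\le L_0$.

*Summation.* The first stage with $k\ge k^*$ has $k\le2k^*$, and hence $\varphi(k)\le4\varphi(k^*)$. Every later stage $k$ has $\varphi(k)\le2L_{k'}$, where $k'$ is its predecessor. By (21), the stages with $k\ge k^*$ have at most $20\sum_{k\ge k^*}L_k+32\varphi(k^*)$ bad times. Adding (20) gives (9). ∎

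### B. Proof of Theorem 3

Statement 3 implies statement 4 by Theorem 2, and statement 4 implies statement 1.

*1 ⇒ 2.* By Assumption 2, both solutions can be continued for all time with constant state. Give the smoother the initial state, the parameter and the sequence $d$ of the second solution. By (2), it returns the states of that solution exactly. Applying (2) with the first solution as the true one gives (13).

*2 ⇒ 3.* Write $\alpha_j=\|\Delta x_j\|^p$, $\eta_j=\|\Delta d_j\|^p$ and $\kappa=\|\Delta\theta\|^p$. Let $\Gamma=1+(3\gamma)^p$ and $q=1-1/\Gamma$. By time invariance, (13) gives
$$\sum_{j=a}^T\alpha_j\le\Gamma\Big(\alpha_a+\kappa+\sum_{j=a}^{T-1}\eta_j\Big),\qquad0\le a\le T.\tag{22}$$

We next derive a version without $\kappa$. For $0\le a<b\le T$, repeat the steps $a,\dots,b-1$ of each solution periodically. To close a period, add $x_a-x_b$ to $w^{\rm x}_{b-1}$, and do the same for the second solution with its own states. By Assumption 2, this produces two solutions with the same input, and it does not change the outputs.

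Only $\eta_{b-1}$ changes, to a value of at most $3^{p-1}(\eta_{b-1}+\alpha_a+\alpha_b)$. Apply (13) over $R$ periods, divide by $R$, and let $R\to\infty$. The initial-state and parameter terms vanish in the limit. Adding $\alpha_b$ to both sides gives
$$\sum_{j=a}^b\alpha_j\le\Gamma\Big(\alpha_a+\alpha_b+\sum_{j=a}^{b-1}\eta_j\Big).\tag{23}$$

Fix $t$. For $i\ge0$, define
$$S_i=\sum_{\substack{0\le j\le T\\|j-t|\le i}}\alpha_j,\qquad H_i=\alpha_0\mathbf 1_{\{i>t\}}+\kappa\mathbf 1_{\{i>T-t\}}+\sum_{\substack{0\le j<T\\|j-t|\le i}}\eta_j.$$
Let $i\ge1$ and $a=\max\{t-i,0\}$. Use (23) with $b=t+i$ if $i\le T-t$, and (22) otherwise. Each boundary term appears in $S_i-S_{i-1}$ or in $H_i$. Hence $S_i\le\Gamma(S_i-S_{i-1}+H_i)$, that is,
$$S_{i-1}\le qS_i+H_i.$$
The sequence $S_i$ is bounded, so iteration yields
$$\alpha_t=S_0\le\sum_{i\ge1}q^{i-1}H_i\le\Gamma\Big(q^t\alpha_0+q^{T-t}\kappa+q^{-1}\sum_{j<T}q^{|t-j|}\eta_j\Big).$$
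With $\lambda=q^{1/(2p)}$, the last sum is at most $\frac2{1-\sqrt q}\max_j(\lambda^{|t-j|}\|\Delta d_j\|)^p$. Taking $p$-th roots gives (3) with $D=\infty$. ∎

### C. Proof of Theorem 4

The input is $u=(i,a,b)$ with $i\in\mathbb I_{[1,n]}$, $a\in\mathbb R$ and $b\ge0$. Let $g(u,\theta)$ be the projection of $\theta_i-a$ onto $[-b,b]$. Then $|\Delta g|\le\|\Delta\theta\|$.

Restrict each $\theta_i$ to the $2^m$ odd multiples of $2^{-m}$ in $(-1,1)$. We determine $\theta$ by $nm$ bisections. Each bisection uses a threshold $a$ that is an even multiple of $2^{-m}$ and splits the remaining values of one coordinate in half. For $b\le2^{-m}$ we then have $g=\varsigma b$, where the sign $\varsigma$ identifies the half.

Each bisection occupies one block of time. We show that the estimates in the block do not depend on $\varsigma$, so $\varsigma$ can be chosen after them. For every estimate of a component equal to $\varsigma b$, at least one of the two signs gives an error of at least $b$. Hence one sign does so for at least half of any given set of such estimates.

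We take $x_0=0$ and use $b=0$ after the last block. All noise is zero unless stated otherwise.

*(a)* Consider the shift register
$$x^1_{t+1}=g(u_t,\theta)+w^1_t,\qquad x^{l+1}_{t+1}=x^l_t+w^{l+1}_t\quad(1\le l<D),\qquad y_t=x^D_t+w^{D+1}_t.$$
The state $x_t$ is a fixed linear function of $d_t,\dots,d_{t+D-1}$. Also, each component of $\Delta x_t$ is the sum of at most $D$ recent noise differences and either a value of $\Delta g$ or, if $t<D$, a component of $\Delta x_0$. Thus the system is detectable with lag $D$, with $\lambda=1/2$ and $c$ depending only on $D$.

A block applies the input $(i,a,2^{-m})$ at times $s,\dots,s+D-1$. Then $x^1_t=\varsigma2^{-m}$ for $t\in\mathbb I_{[s+1,s+D]}$. The first output that depends on $\varsigma$ is $y_{s+D}$, which none of these $D$ estimates uses. Each of the $nm$ blocks therefore forces at least $D/2$ errors of size at least $2^{-m}$.

*(b)* Consider the following system, which has a zero at $z=2$:
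$$x^1_{t+1}=g(u_t,\theta)+w_t^1,\qquad x^2_{t+1}=x^1_t+w^2_t,\qquad y_t=x^1_t-2x^2_t+w^3_t.$$
For $t\le T-2$, the equation for $y_{t+1}$ gives
$$|\Delta x^1_t|\le\tfrac12|\Delta x^1_{t+1}|+\|\Delta d_t\|+\|\Delta d_{t+1}\|.$$
For $t\ge1$, we also have $|\Delta x^1_t|\le\|\Delta\theta\|+\|\Delta d_{t-1}\|$ and $|\Delta x_t^2|\le|\Delta x^1_{t-1}|+\|\Delta d_{t-1}\|$. Iterating the first inequality up to time $T-1$ and using the other two proves (3) with $D=\infty$, $\lambda=3/4$ and a universal $c$.

A block applies the input $(i,a,2^{l-2m})$ at time $s+l$, for $l\in\mathbb I_{[0,m]}$. Thus $x^1_{s+1+l}=\varsigma2^{l-2m}$. Choose $w^3_{s+1}=-\varsigma4^{-m}$. Then $y_{s+1}=-2x^1_s$, and $y_{s+1+l}=0$ for $l\in\mathbb I_{[1,m]}$. Hence the estimates at times $s+1,\dots,s+m+1$ do not depend on $\varsigma$.

At least $m/2$ of these times have $l\ge m/2$. Each of the $nm$ blocks therefore forces at least $m/4$ errors of size at least $2^{-3m/2}$. ∎

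### D. Proof of Proposition 3

Let $V=\|\vartheta-\theta\|_P^2$ and $\Lambda=\sum_t\lg(\sigma_t/\delta)$. Since $\sigma_{j+1}\le\sigma_j/\lambda$ and $\nu_j\le\sigma_j$, we have $\|\varrho_j(\theta)\|\le K_0\sigma_j$. Initially, $V\le(K_0\sigma_0)^2$.

The objective in (16) is a nonnegative quadratic with Hessian $2P^+$, and $\vartheta^+$ minimizes it over a convex set containing $\theta$. Its value at $\theta$ is therefore at least $V^+$, that is,
$$V^+\le(1-\alpha)V+\alpha\|\varrho_j(\theta)\|^2.\tag{24}$$
Call an update *regular* if $V\le2\varepsilon^2$ and $\|\varrho_j(\theta)\|\le\varepsilon$.

*Irregular updates.* Let $\Phi=\ln\max\{1,V/\varepsilon^2\}$, which is initially at most $2\Lambda$. By (24), an update with $\|\varrho_j(\theta)\|>\varepsilon$ raises $\Phi$ by at most $2\lg(\sigma_j/\delta)$. There are at most $\Lambda$ such updates. No other update raises $\Phi$, and each other irregular update lowers it by at least $\alpha/2$. Hence at most $(1+8/\alpha)\Lambda$ updates are irregular.

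*Regular updates.* Every update multiplies $\det P$ by at least $(1-\alpha)^n\ge1/\mathrm e$. At a regular update, $\|G_j(\theta-\vartheta)\|>4\sqrt{n+1}\,\varepsilon$. So $P^{-1}G_j^\top G_j$ has an eigenvalue above $8(n+1)$, and $\det P$ grows by a factor of at least $8/\mathrm e>\mathrm e$. Since $P\preceq\bar g^2I$ throughout, the determinant never exceeds its initial value. There are therefore no more regular updates than irregular ones, and the total is $O(n\Lambda)$.

*Errors.* Let $\sigma_t\le\delta$. If $t\ge D$ and no index $j\in\mathbb I_{[t-D,t-1]}$ triggers an update, all these residuals are tested with the $\vartheta$ used at time $t$. Hence
$$\|\xi_t^\delta-x_t\|\le K\delta+(1+4\sqrt{n+1})\,\varepsilon\sum_{l=0}^{D-1}L_f^l.$$
If $t<D$, then $\beta$ and all $\nu_j$ with $j<t$ are at most $\lambda^{-D}\delta$, so the error is at most a constant times $\delta$. Each update excludes at most $D$ times, and $N(\delta)\le\Lambda$. This proves (17).

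Finally, summing over dyadic $\delta$,
$$\sum_\delta\delta^p\lg(\sigma_t/\delta)\le\sigma_t^p\sum_{k\ge1}k2^{1-k}=4\sigma_t^p.$$
The right side of (17) vanishes for $\delta\ge\sup_t\sigma_t$ and is finite for $\delta>\limsup_j\nu_j$. The proof of Theorem 2 thus applies with (17) in place of (9). ∎
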